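\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LT}{\mathscr{L}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf The sign and the sharp range of the finite-sample bias of Gini-type estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimators of the Gini coefficient and of the extended lower and upper Gini indices are unbiased under gamma populations. We study their bias under other populations, at every sample size $n$. A distribution-free stochastic inequality for ranks gives the exact worst-case upward bias of every linear order-statistic index. It also gives the exact range of the expected estimator when the extended lower index is prescribed; for a Gini coefficient $G$ this range is $(0,(nG-G^n)/(n-1))$. We then characterize the rank-dependent indices whose plug-in estimators are biased downward under every population. All the extended lower indices have this property, and no extended upper index of order $m\geqslant3$ has it. Finally, we prove that the gamma-unbiased estimators are strictly biased downward, with expectations increasing in $n$, under every non-gamma generalized gamma convolution with finite mean. This covers the lognormal and Pareto laws and their independent sums and products. Within this class, unbiasedness for one index at one sample size characterizes the gamma law. A companion criterion gives strictly upward bias, for instance under Weibull laws with shape greater than one.
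\end{abstract}

\noindent{\small{\bfseries Keywords.} Gini coefficient, extended lower and upper Gini indices, finite-sample bias, Lorenz order, exponential tilting, generalized gamma convolution.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} 60E15 $\cdot$ 60E07 $\cdot$ 62E10 $\cdot$ 62G05.}

\section{Introduction}

Inequality is often compared across groups that are observed through small samples of different sizes. Such comparisons depend on the bias of the estimator, and above all on its direction. \citet{Deltas2003} found, largely by simulation, that the Gini coefficient of a small sample understates that of the population in several common models, and he proposed multiplying it by $n/(n-1)$. \citet{Baydil2025} proved that the corrected estimator $\widehat G_n$ is exactly unbiased under gamma populations.

\citet{VS2025} split the $m$th Gini index of \citet{Gavilan2024} into an extended lower and an extended upper Gini index, and proved unbiasedness under gamma populations for both. This result now covers linear order-statistic indices \citep{VS2026} and indices generated by homogeneous kernels \citep{VSQ2026a}. Outside the gamma family, the bias has been expressed through Laplace transforms \citep{VS2025,VS2026,Zou2025} and computed for gamma mixtures \citep{VSQ2026b,VQ2026}. These formulas allow the bias to be evaluated for a given law and a given $n$. They leave open how large it can be and what its sign is.

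In this paper we address these questions with three results, each valid at every sample size.

First, we bound the bias sharply over all populations. For the Gini coefficient we obtain
\begin{align}\label{intro-gini}
0<\E[\widehat G_n]<\frac{nG-G^n}{n-1},
\end{align}
and for each $G\in(0,1)$ every value in this interval occurs. Theorem~\ref{thm-sharp} gives the corresponding range for each extended lower index, and the exact worst-case upward bias for every linear order-statistic index. The main tool is a distribution-free inequality (Theorem~\ref{thm-rank}): capping incomes at a sample order statistic retains, on average, a larger share of the sample's income than of the population's income.

Second, we determine when the uncorrected index of a sample understates inequality on average under \emph{every} population. This happens exactly when a weight function attached to the index is concave (Theorem~\ref{thm-plugin}). The condition separates the two families of \citet{VS2025}. It holds for all the lower indices and fails for all the upper indices with $m\geqslant3$. The classical Gini coefficient, whose weight function is linear, lies on the boundary.

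Third, we find the sign of the bias that remains in the gamma-unbiased estimators $\widehat I_n$. For every non-gamma population in a class containing the generalized gamma convolutions, and every linear order-statistic index $I$ of order $m$,
\[
\E[\widehat I_m]<\E[\widehat I_{m+1}]<\E[\widehat I_{m+2}]<\cdots<I .
\]
In a second class all these inequalities are reversed (Theorem~\ref{thm-sign}). Thus the factor $n/(n-1)$ is always too small for lognormal and Pareto populations, and always too large for Weibull populations with shape greater than one.

To our knowledge these three results are new. One special case of the second is elementary: the downward bias of the uncorrected Gini coefficient follows from Jensen's inequality, because $G$ is concave under mixing of populations (see \citealp{Zagier1983}, for inequalities of this kind). That argument misses the term $G^n$ in \eqref{intro-gini}, and it says nothing about the sign of the bias after the correction.

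Section~\ref{sec:02} defines the indices and gives three representations. Section~\ref{sec:03} treats arbitrary populations, and Section~\ref{sec:04} determines the sign of the bias. Section~\ref{sec:05} applies the results to income models, and Section~\ref{sec:06} lists what remains open.

\section{Extended Gini indices, estimators and representations}\label{sec:02}

A \emph{population} is the law $F$ of a strictly positive, non-degenerate random variable $X$ with finite mean $\mu$. Let $X_0,X_1,X_2,\ldots$ be independent copies of $X$. We write $\overline F=1-F$, $S_n=X_1+\cdots+X_n$ and $\overline X_n=S_n/n$, and we denote the order statistics by $X_{1:n}\leqslant\cdots\leqslant X_{n:n}$. The symbol $B_n(u)$ stands for a binomial variable with $n$ trials and success probability $u$.

The extended lower and upper Gini indices of order $m\geqslant2$ are
\[
IG_{m;\min}=\frac{\E[X_1-X_{1:m}]}{m\mu},
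\qquad
IG_{m;\max}=\frac{\E[X_{m:m}-X_1]}{m\mu}.
\]
For $m=2$ both equal $G/2$, where $G=\E|X_1-X_2|/(2\mu)$.

It is convenient to work with the larger family of \citet{VS2026}. Let $a_1\leqslant\cdots\leqslant a_m$ be numbers with sum zero, not all zero, and put $h(x_1,\ldots,x_m)=m^{-1}\sum_j a_jx_{j:m}$. The corresponding \emph{linear index} and its estimator, for $n\geqslant m$, are
\begin{align}\label{def-index}
I(F)=\frac{\E[h(X_1,\ldots,X_m)]}{\mu},
\qquad
\widehat I_n=\frac{1}{\overline X_n}\binom nm^{-1}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}h(X_{j_1},\ldots,X_{j_m}).
\end{align}
The weights $a_j=1/m-\ind_{\{j=1\}}$ give $IG_{m;\min}$, and $a_j=\ind_{\{j=m\}}-1/m$ give $IG_{m;\max}$. The weights $(-1,1)$ give $G$ and $\widehat G_n$.

\begin{remark}
The estimators of \citet{VS2025} depend on a position $i\in\{1,\ldots,m\}$, and $\widehat I_n$ is their average over $i$. By exchangeability they all have expectation $\E[\widehat I_n]$. Every statement below about this expectation therefore applies to each of them.
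\end{remark}

Let $L_F(p)=\mu^{-1}\int_0^pF^{-1}(v)\dd v$ be the Lorenz curve. The first representation is classical \citep{Mehran1976}.

\begin{proposition}\label{prop-lorenz}
For each linear index there is a polynomial $J$, with $J'>0$ on $(0,1)$, such that
\[
I(F)=\frac1\mu\int_0^1F^{-1}(p)J(p)\dd p=\int_0^1\{p-L_F(p)\}J'(p)\dd p .
\]
\end{proposition}
\begin{proof}
The formula for expected order statistics gives the first identity with $J(p)=\sum_ja_j\binom{m-1}{j-1}p^{j-1}(1-p)^{m-j}$. Since $\int_0^1J=0$, integration by parts gives the second. The Bernstein coefficients of $J'$ are the numbers $(m-1)(a_{j+1}-a_j)$, which are non-negative and not all zero.
\end{proof}

The second representation uses two rank variables. Let $\tau$ have density $\overline F/\mu$ on $(0,\infty)$. Let $N_n(t)=\#\{1\leqslant i\leqslant n:X_i>t\}$ and, given the sample, let $\tau_n$ have density $N_n/S_n$. Define
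\[
U=\overline F(\tau)\in(0,1],\qquad K_n=N_n(\tau_n)\in\{1,\ldots,n\}.
\]
Their laws encode the scaled total time on test transform and its expected sample version. The link between this transform and the Gini coefficient goes back to \citet{Chandra1981}.

Let $c(k)$ be the mean of the $k$ largest weights $a_j$. Let $H_k$ count the marked items in $m-1$ draws without replacement from $n-1$ items, of which $k-1$ are marked. Put
\[
w(u)=\E[c(1+B_{m-1}(u))],\qquad w_n(k)=\E[c(1+H_k)],\quad 1\leqslant k\leqslant n.
\]
Since $c$ is non-increasing, so are $w$ and $w_n$. Also $w_n(1)=a_m>0=w_n(n)$.

\begin{proposition}\label{prop-rank}
For every linear index and every $n\geqslant m$,
\[
I(F)=\E[w(U)],\qquad \E[\widehat I_n]=\E[w_n(K_n)],\qquad w(u)=\E[w_n(1+B_{n-1}(u))].
\]
\end{proposition}
\begin{proof}
Write $x_{j:m}=\int_0^\infty\ind_{\{x_{j:m}>t\}}\dd t$. If exactly $k$ of the $x_i$ exceed $t$, their weights add up to $kc(k)$. Hence
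\[
h(x_1,\ldots,x_m)=\frac1m\sum_{i=1}^m\int_0^\infty\ind_{\{x_i>t\}}\,c\big(1+\#\{j\neq i:x_j>t\}\big)\dd t .
\]
The expectation of this expression is $\int_0^\infty\overline F(t)w(\overline F(t))\dd t$. Each observation belongs to a fraction $m/n$ of the $m$-subsets of the sample, so the average of $h$ over these subsets is $n^{-1}\int_0^{X_{n:n}}N_n(t)w_n(N_n(t))\dd t$. This proves the first two identities. The third holds because $m-1$ items drawn from $n-1$ independently marked items are independently marked.
\end{proof}

For the extended lower index,
\begin{align}\label{w-lower}
w(u)=\frac{1-u^{m-1}}m,\qquad w_n(k)=\frac1m\left\{1-\binom{k-1}{m-1}\Big/\binom{n-1}{m-1}\right\},
\end{align}
and for the extended upper index,
\begin{align}\label{w-upper}
w(u)=\frac1m\sum_{j=1}^{m-1}(1-u)^j,\qquad w_n(k)=\frac n{mk}\left\{1-\binom{n-k}{m}\Big/\binom nm\right\}-\frac1m .
\end{align}
For the Gini coefficient, $w(u)=1-u$ and $w_n(k)=(n-k)/(n-1)$.

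The third representation rearranges the Laplace transform formulas of \citet{Baydil2025} and \citet{VS2025}; see also \citet{Zou2025}. Let $\LT(z)=\E[e^{-zX}]$. For $z\geqslant0$, define the \emph{tilted population} $F_z$ by ${\rm d}F_z(x)=e^{-zx}\dd F(x)/\LT(z)$, and write $\E_z$, $\mu_z$ and $\sigma_z^2$ for its expectation operator, mean and variance. For $z>0$ we have $\mu_z=-\LT'(z)/\LT(z)$ and ${\rm d}\mu_z/{\rm d}z=-\sigma_z^2<0$.

\begin{proposition}\label{prop-tilt}
Let $h$ be any measurable function with $|h(x_1,\ldots,x_m)|\leqslant C\sum_ix_i$, and put $g(z)=\E_z[h(X_1,\ldots,X_m)]/\mu_z$. Then $g$ is bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$. For $n\geqslant m$,
\begin{align}\label{tilt}
\E\left[\frac{h(X_1,\ldots,X_m)}{\overline X_n}\right]=\E[g(Z_n)],\qquad\text{where }\PP(Z_n>z)=\LT^n(z).
\end{align}
In particular, $\E[\widehat I_n]=\E[I(F_{Z_n})]$.
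\end{proposition}
\begin{proof}
We have $|g|\leqslant Cm$, and the regularity of $g$ follows by dominated convergence. By $1/S_n=\int_0^\infty e^{-zS_n}\dd z$ and Fubini's theorem, the left side of \eqref{tilt} equals $\int_0^\infty g(z)\,n\mu_z\LT^n(z)\dd z$. Finally, $n\mu_z\LT^n(z)=-(\LT^n)'(z)$, and $\LT(\infty)=0$ because $X>0$.
\end{proof}

\section{Bias under arbitrary populations}\label{sec:03}

The results of this section rest on a deterministic inequality. We write $\wedge$ for minimum and $\vee$ for maximum.

\begin{lemma}\label{lem-exchange}
Let $x_0,\ldots,x_n>0$ and $1\leqslant k\leqslant n$. Let $M_i$ be the $k$th largest of the numbers that remain when $x_i$ is deleted, and put
\[
R_i=\frac{\sum_{j\neq i}(x_j\wedge M_i)}{\sum_{j\neq i}x_j}.
\]
Then $\sum_{i=0}^nx_iR_i\geqslant\sum_{i=0}^n(x_i\wedge M_i)$. The inequality is strict if the largest $x_i$ is unique.
\end{lemma}
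\begin{proof}
Let $s=\sum_ix_i$ and $\rho(x,M)=1\wedge(M/x)$. The left side minus the right side equals
\[
\sum_{i}\sum_{j\neq i}\frac{x_ix_j\{\rho(x_j,M_i)-\rho(x_i,M_i)\}}{s-x_i}.
\]
Terms with $x_i=x_j$ vanish. If $x_i>x_j$, the terms $(i,j)$ and $(j,i)$ together contribute
\begin{align}\label{pair}
x_ix_j\left\{\frac{d(M_i)}{s-x_i}-\frac{d(M_j)}{s-x_j}\right\},
\qquad d(M)=\rho(x_j,M)-\rho(x_i,M)\geqslant0 .
\end{align}
The list that defines $M_j$ is obtained from the list that defines $M_i$ by raising the entry $x_j$ to $x_i$. If $x_j>M_i$, this does not change the $k$th largest entry, so $M_j=M_i$. Otherwise $x_j\leqslant M_i\leqslant M_j$, and on $[x_j,\infty)$ the function $d(M)=1-\rho(x_i,M)$ is non-increasing. In both cases $d(M_i)\geqslant d(M_j)$.

Since $s-x_i<s-x_j$, the contribution \eqref{pair} is non-negative, and it is positive when $d(M_i)>0$. If $x_i$ is the unique maximum, then $M_i<x_i$, and so $d(M_i)>0$.
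\end{proof}

For $u\in(0,1)$ and $\varepsilon>0$, let $Q_{u,\varepsilon}$ be the law of a variable that equals $1$ with probability $u$ and $W^{1/\varepsilon}$ with probability $1-u$, where $W$ is uniform on $(0,1)$.

\begin{theorem}\label{thm-rank}
For every population and all $1\leqslant k\leqslant n$,
\begin{align}\label{rank}
\PP(K_n\geqslant k)>\PP(B_n(U)\geqslant k),
\end{align}
where $B_n(U)$ is binomial conditionally on $U$. Equivalently, with $M=X_{n-k+1:n}$,
\begin{align}\label{cap}
\E\left[\frac{\sum_{i=1}^n(X_i\wedge M)}{\sum_{i=1}^nX_i}\right]>\frac{\E[X_0\wedge M]}{\E[X_0]} .
\end{align}
Hence $K_n$ is stochastically larger than $B_n(U)\vee1$. This bound is sharp: if $\varepsilon\downarrow0$ and $u_\varepsilon\to u\in(0,1)$, then under $Q_{u_\varepsilon,\varepsilon}$ we have $U\to u$ and $K_n\to B_n(u)\vee1$ in distribution.
\end{theorem}
\begin{proof}
We have $N_n(t)\geqslant k$ if and only if $t<M$. Therefore
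\[
\PP(K_n\geqslant k)=\E\left[\frac1{S_n}\int_0^MN_n(t)\dd t\right],
\qquad
\PP(B_n(U)\geqslant k)=\frac1\mu\int_0^\infty\overline F(t)\,\PP(M>t)\dd t ,
\]
and these are the two sides of \eqref{cap}.

Apply Lemma~\ref{lem-exchange} to $X_0,\ldots,X_n$ and take expectations. Since $F$ is non-degenerate, the maximum is unique with positive probability. By exchangeability, $\E[X_0R_0]>\E[X_0\wedge M]$. As $R_0$ is independent of $X_0$, this is \eqref{cap}.

Under $Q_{u_\varepsilon,\varepsilon}$, the variable $\tau$ has a density on $(0,1)$ bounded by $1/u_\varepsilon$, and $\overline F(t)=u_\varepsilon+(1-u_\varepsilon)(1-t^\varepsilon)\to u$ there. Hence $U\to u$. Next, condition on the number $b$ of observations equal to $1$ and on the uniform variables that generate the others. If $b\geqslant1$, the other observations tend to zero, so the conditional probability of $K_n=b$ tends to one. If $b=0$, the share of $S_n$ held by the largest observation tends to one, and so does the conditional probability of $K_n=1$.
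\end{proof}

For a linear index, define the polynomial
\[
\Phi_n(u)=\E[w_n(B_n(u)\vee1)],\qquad0\leqslant u\leqslant1 .
\]

\begin{theorem}\label{thm-sharp}
Let $n\geqslant m\geqslant2$.
\begin{enumerate}
\item[(a)] For every linear index,
\[
\sup_F\big\{\E[\widehat I_n]-I(F)\big\}=\max_{0\leqslant u\leqslant1}\{\Phi_n(u)-w(u)\},
\]
where the supremum is over all populations. It is not attained.
\item[(b)] Let $I=IG_{m;\min}$ and $0<\theta<1/m$. As $F$ ranges over the populations with $I(F)=\theta$, the set of values of $\E[\widehat I_n]$ is exactly the open interval
\[
\Big(0,\ \Phi_n\big((1-m\theta)^{1/(m-1)}\big)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Proposition~\ref{prop-rank} and summation by parts,
\[
\E[\widehat I_n]=w_n(1)-\sum_{k=2}^n\{w_n(k-1)-w_n(k)\}\,\PP(K_n\geqslant k).
\]
The differences in braces are non-negative and not all zero. Thus \eqref{rank} gives
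\begin{align}\label{master}
\E[\widehat I_n]<\E[\Phi_n(U)].
\end{align}
Subtracting $I(F)=\E[w(U)]$ shows that the bias is strictly below the stated maximum. Under $Q_{u,\varepsilon}$ the bias tends to $\Phi_n(u)-w(u)$ as $\varepsilon\downarrow0$, for each $u\in(0,1)$. This proves (a).

(b) We first show that $\Phi_n(u)$ is a concave function of $u^{m-1}$. By \eqref{w-lower}, it suffices to show that $y(u)=\E\binom{(B_n(u)\vee1)-1}{m-1}$ is a convex function of $u^{m-1}$. Differentiating the Bernstein polynomial and using Pascal's rule,
\[
y'(u)=n\sum_{b=1}^{n-1}\binom{b-1}{m-2}\binom{n-1}bu^b(1-u)^{n-1-b}.
\]
For $b\geqslant m-1$,
\[
\binom{b-1}{m-2}\binom{n-1}b=\frac{b-m+2}{b}\binom{n-1}{m-2}\binom{n-m+1}{b-m+2},
\]
and the other terms of the sum vanish. Hence, with $B=B_{n-m+1}(u)$ and $0/0=0$,
\[
y'(u)=n\binom{n-1}{m-2}u^{m-2}\,\E\left[\frac B{B+m-2}\right].
\]
The last expectation is non-decreasing in $u$, which proves the convexity.

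Let $u=(1-m\theta)^{1/(m-1)}$. The condition $I(F)=\theta$ means that $\E[U^{m-1}]=u^{m-1}$. By \eqref{master} and Jensen's inequality, $\E[\widehat I_n]<\Phi_n(u)$. Also $\E[\widehat I_n]>0$, because $\widehat I_n>0$ unless all the observations are equal.

Both ends of the interval can be approached. The function $v\mapsto I(Q_{v,\varepsilon})$ is continuous, and as $\varepsilon\downarrow0$ it converges pointwise to the strictly decreasing function $w$. Hence there are $u_\varepsilon\to u$ with $I(Q_{u_\varepsilon,\varepsilon})=\theta$. Along these laws $\E[\widehat I_n]\to\Phi_n(u)$, by Theorem~\ref{thm-rank}. For the lower end, take $X=b+B_1(\varepsilon)$ with $\varepsilon<u$. Its index is $w(\varepsilon)\varepsilon/(\varepsilon+b)$, which equals $\theta$ for a suitable $b>0$. The sample is constant with probability at least $1-n\varepsilon$, so $\E[\widehat I_n]\leqslant n\varepsilon/m$.

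Finally, take two populations with index $\theta$, scale them to have mean one, and join their quantile functions by a line segment. By Proposition~\ref{prop-lorenz} the index equals $\theta$ along the segment. By dominated convergence $\E[\widehat I_n]$ varies continuously. The set of values is therefore an interval.
\end{proof}

\begin{corollary}\label{cor-gini}
For every $n\geqslant2$ and $G\in(0,1)$, the exact range of $\E[\widehat G_n]$ is given by \eqref{intro-gini}. Moreover,
\[
\sup_F\big\{\E[\widehat G_n]-G\big\}=n^{-n/(n-1)} .
\]
\end{corollary}
\begin{proof}
Here $\Phi_n(u)=\{n(1-u)-(1-u)^n\}/(n-1)$, and Theorem~\ref{thm-sharp}(b) with $m=2$ applies with $u=1-G$. The function $(G-G^n)/(n-1)$ is largest at $G=n^{-1/(n-1)}$.
\end{proof}

\begin{remark}
Proposition~\ref{prop-rank} shows that all the estimators would be unbiased if $K_n$ had the law of $1+B_{n-1}(U)$. Theorem~\ref{thm-rank} says that $K_n$ can fall short of this law by at most one Bernoulli trial. In fact, with $B=B_{n-1}(u)$,
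\[
\Phi_n(u)-w(u)=(1-u)\,\E[w_n(B\vee1)-w_n(B+1)].
\]
Marking one more item changes $H_k$ with probability $(m-1)/(n-1)$. So this quantity is at most $\frac{m-1}{n-1}\max_k\{c(k)-c(k+1)\}$, where the maximum equals $1/m$ for the lower index and $1/2$ for the upper index. The upward bias is thus uniformly $O(1/n)$, with no moment assumption beyond the mean. By Theorem~\ref{thm-sharp}(b), no such bound holds for the downward bias of the lower indices.
\end{remark}

We now turn to uncorrected estimators. For any continuous non-increasing function $w$ on $[0,1]$, define the rank-dependent index
\[
I_w(F)=\E[w(U)]=\frac1\mu\int_0^\infty\overline F(t)\,w(\overline F(t))\dd t .
\]
This family contains the linear indices. It also contains the S-Gini indices \citep{Donaldson1980,Yitzhaki1983}, for which $w(u)=1-u^{\nu-1}$ with $\nu>1$. The plug-in estimator is $I_w(\widehat F_n)$, where $\widehat F_n$ is the empirical distribution. Its expectation is $\E[w(K_n/n)]$.

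\begin{theorem}\label{thm-plugin}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The function $w$ is concave.
\item[(b)] For every $n\geqslant1$, the index $I_w$ of any list of $n+1$ positive incomes is at least the average index of the $n+1$ lists obtained by deleting one income.
\item[(c)] For every population, $\E[I_w(\widehat F_n)]$ is non-decreasing in $n$ and never exceeds $I_w(F)$.
\item[(d)] For infinitely many $n$, the inequality $\E[I_w(\widehat F_n)]\leqslant I_w(F)$ holds for every population.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). In the notation of Lemma~\ref{lem-exchange}, $(s-x_i)R_i=\sum_{j\neq i}(x_j\wedge M_i)$. Summing over $i$ and adding the inequality of the lemma, we get
\begin{align}\label{loo}
\frac1{n+1}\sum_{i=0}^nR_i\geqslant\frac1{n+1}\sum_{i=0}^n\frac1s\sum_{j=0}^n(x_j\wedge M_i).
\end{align}
Let $N(t)=\#\{j:x_j>t\}$, let $T$ have density $N/s$, and let $\iota$ be uniform on $\{0,\ldots,n\}$ and independent of $T$. Put $K'=N(T)-\ind_{\{x_\iota>T\}}$, and let $K''$ be the rank variable $K_n$ of the list with $x_\iota$ deleted. The left side of \eqref{loo} is $\PP(K''\geqslant k)$, and the right side is $\PP(T<M_\iota)=\PP(K'\geqslant k)$. Moreover, $\E[K'/n\mid T]=N(T)/(n+1)$. Using first the monotonicity of $w$ and then its concavity,
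\[
\E[w(K''/n)]\leqslant\E[w(K'/n)]\leqslant\E\big[w\big(N(T)/(n+1)\big)\big],
\]
which is (b).

(b)$\Rightarrow$(c). Taking expectations in (b) gives the monotonicity. Almost surely, $N_n/n\to\overline F$ uniformly, and $N_n/S_n\to\overline F/\mu$ in $L^1(0,\infty)$ by Scheff\'e's lemma. Hence $I_w(\widehat F_n)\to I_w(F)$ almost surely, and the expectations converge because $w$ is bounded.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Apply (d) to $Q_{u,\varepsilon}$ and let $\varepsilon\downarrow0$. For infinitely many $n$ we obtain
\begin{align}\label{bernstein}
\E\big[w\big((B_n(u)\vee1)/n\big)\big]\leqslant w(u),\qquad0<u<1 .
\end{align}
Suppose that $w$ is not concave. Then on some interval it falls strictly below its chord $\ell$. For small $\delta>0$, the function $w(v)-\ell(v)-\delta v^2$ attains its minimum over that interval at an interior point $u$. Thus, for some $b$ and all $v$ near $u$,
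\[
w(v)\geqslant w(u)+b(v-u)+\delta(v-u)^2 .
\]
The probability that $B_n(u)/n$ lies outside a fixed neighbourhood of $u$ is exponentially small. So the left side of \eqref{bernstein} is at least $w(u)+\delta u(1-u)/n-o(1/n)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor-plugin}
The inequality $\E[I_w(\widehat F_n)]\leqslant I_w(F)$ holds for all populations and all $n$ in the following cases: for $IG_{m;\min}$, with any $m\geqslant2$; for $IG_{m;\max}$, if and only if $m=2$; and for the S-Gini index, if and only if $\nu\geqslant2$.
\end{corollary}
\begin{proof}
The function $1-u^{\nu-1}$ is concave exactly when $\nu\geqslant2$, which also covers \eqref{w-lower}. The function $w$ in \eqref{w-upper} is linear for $m=2$ and strictly convex for $m\geqslant3$.
\end{proof}

\begin{remark}
Iterating statement (b) shows that the downward bias and the monotonicity in $n$ also hold under simple random sampling without replacement from any finite population of positive incomes.
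\end{remark}

\section{Sign of the bias of extended Gini index estimators}\label{sec:04}

Write $F\preceq F'$ if $L_F\geqslant L_{F'}$ on $[0,1]$. Let $Y$ and $Y'$ have these laws, rescaled to mean one. It is standard that $F\preceq F'$ holds if and only if $\E[\varphi(Y)]\leqslant\E[\varphi(Y')]$ for all convex $\varphi$, and that it suffices to check $\varphi(y)=(y-s)_+$ for $s>0$ \citep[Section~3.A]{Shaked2007}.

We call $F$ \emph{equalizing} if $F_{z'}\preceq F_z$ whenever $0\leqslant z<z'$, and \emph{disequalizing} if the reverse order always holds. We add \emph{strictly} if the two Lorenz curves never coincide identically. The tilts of a gamma law are rescalings of it, so \eqref{tilt} recovers the known unbiasedness under gamma populations.

Consider the following conditions on a population $F$.
\begin{enumerate}
\item[(C1)] For some $b\geqslant0$ and some positive log-convex function $\kappa$ on $(0,\infty)$,
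\[
-\log\LT(z)=bz+\int_0^\infty(1-e^{-zx})\frac{\kappa(x)}x\dd x .
\]
\item[(C2)] $F$ has a positive $C^1$ density $f$ on $(0,\infty)$ whose elasticity $\eta(x)=xf'(x)/f(x)$ is convex.
\item[(C3)] As in (C2), with $\eta$ concave.
\end{enumerate}
The non-degenerate generalized gamma convolutions are the laws of the form (C1) with $\kappa$ completely monotone \citep[Theorem~3.1.1]{Bondesson1992}, and completely monotone functions are log-convex. Gamma laws satisfy all three conditions, with $\log\kappa$ and $\eta$ affine.

\begin{theorem}\label{thm-sign}
Let $F$ be a population that is not a gamma law. Under (C1) or (C2), $F$ is strictly equalizing, and for every linear index
\begin{align}\label{chain}
\E[\widehat I_m]<\E[\widehat I_{m+1}]<\E[\widehat I_{m+2}]<\cdots<I(F).
\end{align}
Under (C3), $F$ is strictly disequalizing, and all the inequalities in \eqref{chain} are reversed.
\end{theorem}
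\begin{proof}
\emph{Step 1: condition (C1).} Since $\mu=b+\int_0^\infty\kappa$ is finite, the convex function $\kappa$ is non-increasing. The L\'evy measure $\kappa(x)\dd x/x$ is therefore infinite, and so $F$ has no atoms \citep[Theorem~27.4]{Sato1999}.

Fix $z>0$. Let $X$ have law $F_z$, and let $V$ be independent of $X$, with mass $b/\mu_z$ at zero and density $e^{-zx}\kappa(x)/\mu_z$ on $(0,\infty)$. Differentiating (C1) gives $\E_z[Xe^{-yX}]=\mu_z\E_z[e^{-y(X+V)}]$ for $y\geqslant0$. By uniqueness of Laplace transforms we obtain the familiar size-bias identity for infinitely divisible laws \citep{Steutel2004}:
\begin{align}\label{sizebias}
\E_z[X\psi(X)]=\mu_z\,\E_z[\psi(X+V)]\qquad\text{for all measurable }\psi\geqslant0 .
\end{align}
The choice $\psi(x)=x$ shows that $\E[V]=\sigma_z^2/\mu_z$.

For $s>0$ put $D_s(z)=\E_z[(X/\mu_z-s)_+]$, and write $t=s\mu_z$. We may differentiate under the integral sign, because $F$ has no atoms and the factor $e^{-zx}$ provides domination. Using \eqref{sizebias},
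\begin{align*}
D_s'(z)&=\frac{\sigma_z^2}{\mu_z^2}\,\E_z[X\ind_{\{X>t\}}]-\frac1{\mu_z}\E_z[(X-\mu_z)(X-t)_+]\\
&=\E_z\Big[\E[V]\,\ind_{\{X+V>t\}}-(X+V-t)_++(X-t)_+\Big].
\end{align*}
Condition on $X$. On the event $X>t$ the conditional expectation is zero. With $A(y)=\PP(V>y)$, we are left with
\begin{align}\label{derivative}
D_s'(z)=-\E_z\big[\Delta(t-X)\ind_{\{X<t\}}\big],\qquad
\Delta(y)=\int_0^\infty\{A(x+y)-A(x)A(y)\}\dd x .
\end{align}

The function $A(y)=\mu_z^{-1}\int_0^\infty e^{-z(x+y)}\kappa(x+y)\dd x$ is positive and continuous on $[0,\infty)$. It is log-convex by H\"older's inequality. Hence
\[
A(x)A(y)\leqslant A(0)A(x+y)\leqslant A(x+y),
\]
and $\Delta\geqslant0$. Thus $D_s$ is non-increasing on $(0,\infty)$, and by continuity on $[0,\infty)$. This holds for every $s>0$, so $F$ is equalizing.

Suppose that $\Delta(y)=0$ for some $y>0$. Then $A(x+y)=A(x)A(y)$ for all $x\geqslant0$. Taking $x=0$ gives $A(0)=1$, that is, $b=0$. The derivative of $\log A$ is monotone and has period $y$, so it is constant. Hence $\kappa(x)=\alpha e^{-\lambda x}$ for some $\alpha,\lambda>0$, and $F$ is a gamma law, which was excluded. So $\Delta>0$ on $(0,\infty)$. Since $X<\mu_z$ with positive probability, \eqref{derivative} gives $D_1'(z)<0$ for all $z>0$. Thus $F$ is strictly equalizing.

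\emph{Step 2: conditions (C2) and (C3).} Here we use relative log-concavity, as in \citet{Whitt1985}. Let $q_z$ be the density of $F_z$ rescaled to mean one, so that $q_z(y)$ is proportional to $f(\mu_zy)e^{-z\mu_zy}$. For $z<z'$ we have $\mu_{z'}<\mu_z$, and
\begin{align}\label{logratio}
\log\frac{q_{z'}(y)}{q_z(y)}=\ell(y)-\int_{\mu_{z'}}^{\mu_z}\eta(vy)\,\frac{{\rm d}v}v
\end{align}
for some affine function $\ell$. As $F$ is not a gamma law, $\eta$ is not affine. Under (C2), the right side of \eqref{logratio} is therefore concave and not affine.

It follows that $q_{z'}\neq q_z$ and that $\{q_{z'}>q_z\}$ is a non-empty interval $(y_1,y_2)$. Two distinct densities with equal means cannot cross only once, so $0<y_1<y_2<\infty$. Given a convex $\varphi$, let $\ell_\varphi$ be the affine function that agrees with it at $y_1$ and $y_2$. Then $(\varphi-\ell_\varphi)(q_{z'}-q_z)\leqslant0$ everywhere, while $\int\ell_\varphi(q_{z'}-q_z)=0$. Hence $F_{z'}\preceq F_z$, with distinct Lorenz curves. Under (C3) the roles of $z$ and $z'$ are exchanged.

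\emph{Step 3: the bias.} If $F$ is strictly equalizing, Proposition~\ref{prop-lorenz} shows that $g(z)=I(F_z)$ is strictly decreasing. By Proposition~\ref{prop-tilt} and Tonelli's theorem,
\begin{align}\label{moment}
I(F)-\E[\widehat I_n]=\E[g(0)-g(Z_n)]=\int_0^\infty\LT^n(z)\,{\rm d}(-g)(z).
\end{align}
Since $0<\LT(z)<1$ for $z>0$, this is positive and strictly decreasing in $n$. In the strictly disequalizing case $g$ is strictly increasing, and the signs are reversed.
\end{proof}

\begin{corollary}\label{cor-gamma}
Let $F$ satisfy (C1), (C2) or (C3). If $\E[\widehat I_n]=I(F)$ for one linear index and one $n\geqslant m$, then $F$ is a gamma law. In that case equality holds for every linear index and every $n\geqslant m$.
\end{corollary}

The downward bias extends to the whole sample Lorenz curve, and to the Theil and generalized entropy indices of order at least one.

\begin{corollary}\label{cor-other}
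Let $F$ be equalizing, as it is under (C1) or (C2). For all $n\geqslant1$ and $p\in(0,1)$,
\[
\E[L_{\widehat F_n}(p)]\geqslant L_F(p).
\]
Moreover, for $\varphi(x)=x\log x$ and for $\varphi(x)=x^r$ with $r>1$,
\[
\E\left[\frac1n\sum_{i=1}^n\varphi(X_i/\overline X_n)\right]\leqslant\E[\varphi(X/\mu)].
\]
\end{corollary}
\begin{proof}
In Proposition~\ref{prop-tilt} take $m=n$, with $h$ convex and homogeneous of degree one. Then $g(z)=\E_z[h(X_1/\mu_z,\ldots,X_n/\mu_z)]$. Applying the convex order to one coordinate at a time gives $g(z)\leqslant g(0)$. Hence
\begin{align}\label{convex-kernel}
\E[h/\overline X_n]\leqslant\E[h]/\mu .
\end{align}

The statistic $C=\int_0^p\widehat F_n^{-1}(v)\dd v$ is a concave homogeneous function of the sample. So \eqref{convex-kernel} gives $\E[L_{\widehat F_n}(p)]\geqslant\E[C]/\mu$. Since $C=\sup_t\{pt-n^{-1}\sum_i(t-X_i)_+\}$, we also have $\E[C]\geqslant\sup_t\{pt-\E(t-X)_+\}=\mu L_F(p)$.

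For the second claim we may assume that its right side is finite. When $\varphi(x)=x\log x$, apply \eqref{convex-kernel} to $h=X_1\log(X_1/\overline X_n)$ and note that
\[
\E[h]=\E[X\log X]-\E[\overline X_n\log\overline X_n]\leqslant\E[X\log X]-\mu\log\mu .
\]
When $\varphi(x)=x^r$, put $\Lambda(z)=-\log\LT(z)$, so that $\Lambda'(z)=\mu_z$ and $z\mu_z\leqslant\Lambda(z)$. Then
\begin{align*}
\E[(X_1/\overline X_n)^r]
&=\frac{n^r}{\Gamma(r)}\int_0^\infty\E_z[(X/\mu_z)^r]\,(z\mu_z)^{r-1}e^{-n\Lambda(z)}\mu_z\dd z\\
&\leqslant\E[(X/\mu)^r]\,\frac{n^r}{\Gamma(r)}\int_0^\infty v^{r-1}e^{-nv}\dd v=\E[(X/\mu)^r].\qedhere
\end{align*}
\end{proof}

The Lorenz curve inequality fails for some populations, by Proposition~\ref{prop-lorenz} and Corollary~\ref{cor-plugin}. Our last result shows that the equalizing property is also necessary for downward bias, once the latter is required of all the tilts of $F$.

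\begin{proposition}\label{prop-converse}
A population $F$ is equalizing if and only if $\E_z[\widehat I_n]\leqslant I(F_z)$ for all $z\geqslant0$, all linear indices and all $n\geqslant m$.
\end{proposition}
\begin{proof}
The tilts of $F_z$ are the laws $F_{z+y}$. So the forward implication follows from Propositions~\ref{prop-lorenz} and~\ref{prop-tilt}.

For the converse, let $g(z)=I(F_z)$, and suppose that $g'(z)>0$ at some $z>0$. Choose $\beta,\delta>0$ with $g(z+y)-g(z)\geqslant\beta y$ for $0\leqslant y\leqslant\delta$. For the population $F_z$, the variable $Z_n$ has survival function $\{\LT(z+y)/\LT(z)\}^n$, which is at least $e^{-n\mu_zy}$ by Jensen's inequality. Since $g$ is bounded, there is a constant $C$ such that
\[
\E_z[\widehat I_n]-I(F_z)\geqslant\beta\int_0^\delta e^{-n\mu_zy}\dd y-C\{\LT(z+\delta)/\LT(z)\}^n .
\]
This is positive for large $n$, contrary to the hypothesis. Hence $z\mapsto I(F_z)$ is non-increasing for every linear index.

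Now take $a_j=r/m-\ind_{\{j\leqslant r\}}$, for which $I(F_z)=r/m-\E_z[\sum_{j\leqslant r}X_{j:m}]/(m\mu_z)$. Let $m\to\infty$ with $r/m\to p\in(0,1)$. By the strong law and the uniform integrability of sample means, $I(F_z)\to p-L_{F_z}(p)$. Thus $L_{F_z}(p)$ is non-decreasing in $z$.
\end{proof}

\section{Application to income models}\label{sec:05}

Conditions (C2) and (C3) can be read off from the density. Table~\ref{tab-models} lists the resulting signs, with scale parameters omitted and the mean assumed finite. Each sign holds for $G$, $IG_{m;\min}$, $IG_{m;\max}$ and every other linear index, at every $n\geqslant m$.

\begin{table}[htb]
\centering\footnotesize
\caption{Sign of $\E[\widehat I_n]-I(F)$ given by Theorem~\ref{thm-sign}. Here $c>0$.}
\label{tab-models}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllc}
\toprule
Population & Density, up to a constant & $\eta(x)$, up to an affine term & Sign\\
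\midrule
Lognormal & $x^{-1}\exp\{-(\log x)^2/(2\sigma^2)\}$ & $-\sigma^{-2}\log x$ & $-$\\
Generalized inverse Gaussian & $x^{\beta-1}e^{-x-c/x}$ & $c/x$ & $-$\\
Generalized beta II, $0<r\leqslant1$ & $x^{rp-1}(1+x^r)^{-p-q}$ & $-r(p+q)x^r/(1+x^r)$ & $-$\\
Generalized gamma, $r<1$, $r\neq0$ & $x^{\beta-1}\exp(-x^r)$ & $-rx^r$ & $-$\\
Gamma & $x^{\beta-1}e^{-x}$ & $0$ & $0$\\
Generalized gamma, $r>1$ & $x^{\beta-1}\exp(-x^r)$ & $-rx^r$ & $+$\\
Gompertz & $\exp(x-ce^x)$ & $-cxe^x$ & $+$\\
Gamma mixture, $0<r\leqslant1$ & $x^{\beta-1}(1+cx^r)e^{-x}$ & $rcx^r/(1+cx^r)$ & $+$\\
\bottomrule
\end{tabular}
\end{table}

In the generalized gamma family the bias has the sign of $r-1$. This settles the Weibull, inverse gamma, Fr\'echet and half-normal cases, and shows that the gamma law sits exactly where the sign changes. The third row includes the Lomax and beta prime laws, and the last row includes the Lindley law.

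Condition (C1) reaches models with no tractable density. The Pareto and lognormal laws are generalized gamma convolutions \citep{Thorin1977a,Thorin1977b}. This class is closed under non-negative shifts and independent sums \citep{Bondesson1992}, and under independent products \citep{Bondesson2015}. Hence \eqref{chain} holds for every non-gamma income with finite mean that is built from lognormal, Pareto and gamma variables by these operations. Examples are the classical Pareto law, the Pareto--lognormal law, a gamma income plus a fixed positive transfer, and a sum of independent gamma incomes with different rates.

\section{Concluding remarks}\label{sec:06}

Two mechanisms govern the finite-sample bias of Gini-type estimators. The rank inequality \eqref{rank} holds for every population. It gives sharp limits on overestimation, and the lemma behind it explains why the plug-in versions of the extended lower and upper indices behave differently. The movement of the Lorenz curve under exponential tilting then gives the sign of the bias of the corrected estimators, and it singles out the gamma laws within the classes (C1)--(C3).

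Two questions remain open. For the extended upper index with $m\geqslant3$, Theorem~\ref{thm-sharp} gives the exact worst-case upward bias, but not the exact range at a prescribed value of the index. For the generalized beta II family with $r>1$, which contains most fitted Singh--Maddala and Dagum models, the elasticity is neither convex nor concave. The results of Section~\ref{sec:03} apply to these laws, but we have not determined the sign of $\E[\widehat I_n]-I(F)$ for them.

\end{document}
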